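## ON THE PRICE OF DROPPING LINEAR UNIMODALITY IN THE KIEFER-WOLFOWITZ PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A regression surface on $R^p$ is observed with errors of bounded variance, and a point is sought at which its gradient is at most $\epsilon$. The surface has bounded second derivatives and bounded height above the starting point. Its maximum lies within distance $1/\epsilon$ and is its only stationary point. If the surface is linearly unimodal, the minimax number of observations is shown to be $\epsilon^{-4}$, up to a factor polynomial in $p$ and $\log(1/\epsilon)$. Without linear unimodality the number is $\epsilon^{-4-o(1)}$, for fixed $p$, if and only if $p\le 8$.

**2. Introduction and preliminaries.** The coordinate vectors of $R^p$ are $u_1,\dots,u_p$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm. Matrices carry the operator norm. The gradient and Hessian of the regression function $f$ are $D(x)$ and $H(x)$. An observation at $x$ gives $Y(x)=f(x)+Z$ where, conditionally on the past, $Z$ has mean 0 and variance at most 1. A *procedure* selects its points sequentially, possibly at random, and finally reports a point $X$.

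The Kiefer-Wolfowitz (KW) procedure [8] is the recursion

$$(1)\qquad X_{n+1}=X_n+a_n\sum_i u_i(2c_n)^{-1}[Y(X_n+c_nu_i)-Y(X_n-c_nu_i)].$$

The early proofs of its convergence to the maximum $\theta$ assumed

$$(2)\qquad (x-\theta,D(x))<0\quad\text{for } x\ne\theta .$$

Venter [13] named this condition *linear unimodality* and showed that convergence does not depend on it. For $f$ bounded above, with bounded second derivatives, it suffices that $\theta$ be the only stationary point and that $\|D\|$ stay away from 0 at infinity. His theorem leaves open whether the wider class of surfaces requires more observations. We answer this question for guarantees that hold uniformly over the class, with $\|D(X)\|\le\epsilon$ as the criterion.

For strongly concave $f$ the minimax order is $\epsilon^{-4}$ (Polyak and Tsybakov [11]). For general $f$, procedures of KW type guarantee $\epsilon^{-6}$ (see [1] and Section 4). More is known for exact observations. Lee and Valiant [9] optimize star-convex functions in polynomial time. Anagnostides et al. [3] find approximate stationary points in polynomial time from exact gradients under Minty's condition, which is the weak form of (2). Without such conditions the dimension matters [12], [4], [7]. Ou, Paudice and Wang [10] show that exact gradient descent has the optimal exponent from dimension six on; see also [5]. These results do not settle either side of our comparison.

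Several ideas are borrowed. Ellipsoid cuts obtained from Gaussian averages of a transformed objective come from [9]. Making a cut strict by looking at neighbouring points is in the spirit of [3]. Random sampling before a local search is due to Aldous [2], and trapping an ascent path with a distance penalty is used in [4] and [7]. Hidden paths are the customary device for lower bounds, as in [12] and [4].

We shall use two elementary devices.

*Rescaling by $b$* replaces $f(x)$ by $b^{-2}f(bx)$. It preserves a bound on $H$, divides gradients by $b$, and makes the bound on the error variance $\sigma^2=b^{-4}$.

A *measurement of precision $h$* is a median of means of repeated observations at one point. By Chebyshev's inequality and a binomial tail bound, $O((1+\sigma^2h^{-2})\log(1/\alpha))$ observations make its error at most $h$, except with probability $\alpha$. We analyse our procedures with every faulty estimate replaced by the true value. The resulting run agrees with the real one up to the first fault, and $\alpha$ is chosen by a union bound. If $\|H\|\le1$, central differences of span $1/(4\sqrt p)$ and precision $1/(32p)$ give an estimate $\hat D(x)$ with

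$$(3)\qquad \|\hat D(x)-D(x)\|\le 1/4 .$$

**3. Main result.** A procedure *succeeds* on a class if $P\{\|D(X)\|\le\epsilon\}\ge3/4$ for every $f$ in the class and all admissible errors. The letter $K$ denotes positive constants that do not depend on $\epsilon$ or $f$ and may change from place to place.

**THEOREM.** *Let $0<\epsilon\le1/10$ and consider the following conditions:*

- (a) *$f$ is twice continuously differentiable and $\|H(x)\|\le1$ on $R^p$;*
- (b) *$\sup f-f(0)\le1$;*
- (c) *$f$ has its maximum at a point $\theta$ with $\|\theta\|\le1/\epsilon$, has no other stationary point, and $\liminf_{\|x\|\to\infty}\|D(x)\|>0$;*
- (d) *$f$ satisfies (2).*

*Then, with absolute constants $K_0$ and $K_1$:*

(i) *For $R\ge1$, some procedure with at most $\{p\log(R/\epsilon)\}^{K_0}\epsilon^{-4}$ observations succeeds on all $f$ that satisfy* (a) *and have a point $\theta$, $\|\theta\|\le R$, with $(x-\theta,D(x))\le0$ for all $x$.*

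(ii) *For $\eta>0$, some procedure with at most $K(p,\eta)\,\epsilon^{-\max(4,\,p/2)-\eta}$ observations succeeds under* (a) *and* (b).

(iii) *If $p\ge9$ and $\epsilon<\epsilon_0(p)$, success under* (a)–(c) *requires more than $\epsilon^{-4.1}$ observations, even for independent standard normal errors.*

(iv) *Success under* (a)–(d) *requires at least $\epsilon^{-4}/K_1$ observations.*

*Hence, for fixed $p$ and $\epsilon\to0$, the minimax number of observations under* (a)–(d) *is always $\epsilon^{-4-o(1)}$. Under* (a)–(c) *it is $\epsilon^{-4-o(1)}$ if and only if $p\le8$.*

Part (iv) is classical and is included to complete the comparison. Notation introduced in each proof is local to it.

**PROOF OF (i).** Rescale by $\epsilon$ and write $R$ for $R/\epsilon$. We seek a point with $\|D\|\le1$. Call a quantity *polynomial* if it is bounded by a fixed power of $p\log R$. It suffices to use polynomially many measurements whose precision is the reciprocal of a polynomial quantity.

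*An auxiliary function.* Put $s=1/(6\sqrt p)$ and

$$M(z,s')=\max\{f(z+tu_i):|t|\le s',\ 1\le i\le p\},\qquad M(z)=M(z,s).$$

Measuring $f$ with precision $h$ on grids of mesh at most $\sqrt h$ on these segments gives $M$ with precision $2h$. Since $D(\theta)=0$, $M$ is locally Lipschitz and $\|\nabla M(z)\|\le\|z-\theta\|+1$ a.e.

Let $z_\tau=z+\tau(\theta-z)$ for $0\le\tau<1$. We claim that

$$(4)\qquad M(z_\tau)\ge M(z),\quad\text{and}\quad M(z_\tau)\ge M(z)+\tau/(36p)\ \text{ if }\|D(z_\tau)\|>1/2 .$$

Put $s'=(1-\tau)s$. The function $f$ does not decrease along segments directed towards $\theta$, and $(z+v)_\tau=z_\tau+(1-\tau)v$. Hence $M(z_\tau,s')\ge M(z)$, which gives the first claim.

For the second, note that $d=\max_i|(D(z_\tau),u_i)|>3s$. Let $M(z_\tau,s')$ be attained at $z_\tau+te$, with $e=\pm u_i$ and $0\le t\le s'$. Taylor's theorem gives $t(D(z_\tau),e)\ge s'(d-s')$, so $(D(z_\tau),e)\ge2s$. The derivative of $f$ along $e$ is then at least $s$ between $z_\tau$ and $z_\tau+se$. Thus $M(z_\tau)\ge M(z_\tau,s')+\tau s^2$, and (4) follows.

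*The procedure.* Set

$$\ell=\log(10^7p^3R^2),\quad \kappa=(200\ell)^{-1/2},\quad \delta_0=\frac{\kappa^2}{20p^2},\quad w=\frac{\delta_0}{3600p},\quad r=\frac{\kappa}{10^6p^3R}.$$

We maintain an ellipsoid $\{c+A\xi:\|\xi\|\le1\}$ containing the ball $\mathcal B$ of radius $r$ about $\theta$. Initially it is the ball of radius $2R$ about 0. A *cut* is a vector $g\ne0$ such that

$$(5)\qquad (g,A^{-1}(\theta'-c))\ge-\|g\|/(2p)\quad\text{for all }\theta'\in\mathcal B .$$

The part of the unit ball where $(g,\xi)\ge-\|g\|/(2p)$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(20p)}$ times that of the ball ([6], Section 3.3; trivial for $p=1$). We update the ellipsoid accordingly after each cut. There can therefore be at most $20p^2\log(2R/r)$ cuts.

If $\|A\|>4pR$, take a unit vector $u$ with $\|A^Tu\|=\|A\|$ and $(u,c)\le0$. Then $A^Tu$ is a cut, because $(u,\theta'-c)\ge-2R$. Otherwise repeat the following trial, in which $N$ denotes a standard normal vector, drawn afresh at each use.

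1. Draw $z=c+\delta_0AN$. If $\|\hat D(z)\|\le3/4$, report $z$. Otherwise let $b$ be a measurement of $M(z)$ with precision $w$, and define
$$F(\xi)=\min\{1,\ w^{-1}(M(c+A\xi)-b)_+\},\qquad g(\xi,\delta)=E[F(\xi+\delta N)N].$$
2. Draw $\log\delta$ uniformly from $[\log\delta_0-\ell,\log\delta_0]$, and draw $\xi_\delta=(\delta_0^2-\delta^2)^{1/2}N$.
3. By sampling, compute $\hat g$ with $\|\hat g-g(\xi_\delta,\delta)\|\le\kappa/(10p)$. Accept $\hat g$ if $\|\hat g\|\ge\kappa$ and $\|\xi_\delta\|\le\kappa/(10p)$.

Since $0\le F\le1$, polynomially many measurements suffice in step 3 to make the probability of a fault polynomially small. By (3), a reported point has $\|D\|\le1$.

*An accepted vector is a cut.* Put $\vartheta=A^{-1}(\theta-c)$ and $g=g(\xi_\delta,\delta)$, so that $\|\vartheta\|\le1$ and $\|g\|\le1$. By (4), $(\nabla F(\xi),\vartheta-\xi)\ge0$ a.e. Gaussian integration by parts gives $g=\delta E\nabla F(\xi_\delta+\delta N)$ and

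$$0\le\delta E(\nabla F(\xi_\delta+\delta N),\vartheta-\xi_\delta-\delta N)=(g,\vartheta-\xi_\delta)-\delta E[F(\xi_\delta+\delta N)(\|N\|^2-p)].$$

Hence $(g,\vartheta)\ge-\|\xi_\delta\|-\delta_0\sqrt{2p}\ge-2\kappa/(10p)$. For $\theta'\in\mathcal B$, the bound on $\nabla M$ gives

$$|(g,A^{-1}(\theta'-\theta))|\le 9pR\,r\delta_0/w\le\kappa/(10p).$$

Replacing $g$ by $\hat g$ costs at most another $\kappa/(10p)$. The total is at most $4\kappa/(10p)$, which proves (5) for $\hat g$.

*A trial reports or accepts with probability at least $\kappa^2/2$.* Let $z=c+\delta_0AN$. By (3) we may suppose that $P\{\|D(z)\|\le1/2\}\le0.01$. Take $\tau=\delta_0/100$. The Kullback-Leibler divergence of the normal law of $z_\tau$ from that of $z$ is at most $\tau^2/(2\delta_0^2)+2p\tau^2\le10^{-4}$. The two laws therefore differ by at most $0.01$ in total variation. By (4), $M(z_\tau)\ge M(z)+w$ except with probability $0.02$. Comparing the distribution functions of $M(z)$ and $M(z_\tau)$, we obtain

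$$(6)\qquad P\{v<M(z)\le v+w\}\le0.03\quad\text{for every real } v .$$

With probability at least $0.2$, the true value $m$ measured in step 1 satisfies both $P\{M(z)\le m\}\ge0.4$ and $P\{M(z)\ge m\}\ge0.4$. In that case (6) shows that $F(\delta_0N)$ equals 0 with probability at least $0.37$ and equals 1 with probability at least $0.31$. Its variance thus exceeds $0.1$.

The variance identity for the heat semigroup (Itô's isometry) reads

$$\operatorname{Var}F(\delta_0N)=2\int_0^{\delta_0}E\|g(\xi_\delta,\delta)\|^2\,\frac{d\delta}{\delta}.$$

By Jensen's inequality,

$$E\|g(\xi_\delta,\delta)\|^2\le\delta^2E\|\nabla F(\delta_0N)\|^2\le(36p^2R^2\delta/w)^2 .$$

So the range $\delta<\delta_0e^{-\ell}$ contributes less than $0.01$ to the variance. For the random $\delta$ of step 2 it follows that $E\|g\|^2\ge0.09/(2\ell)=9\kappa^2$. As $\|g\|\le1$, we get $P\{\|g\|\ge2\kappa\}\ge5\kappa^2$. Chebyshev's inequality gives $P\{\|\xi_\delta\|>\kappa/(10p)\}\le\kappa^2$. The trial therefore accepts with probability at least $0.2\cdot4\kappa^2$.

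The expected number of trials before a report is thus polynomial. Stop after ten times this bound, and make the total probability of a fault at most $1/10$. This proves (i).

**PROOF OF (ii).** Rescale by $\epsilon/4$ and put $T=16\epsilon^{-2}$. Then $\sigma=T$, $\sup f-f(0)\le T$, and we seek $\|D\|\le4$. Fix an integer $B\ge2$ and let

$$\beta_j=2^{1-j},\qquad R_j=(2B^2)^j,\qquad h_j=\beta_jR_{j-1}=B^{2j-2}.$$

For $j\ge1$, a *$j$-cube* is a closed cell of the lattice $2B^{j-1}\mathbb Z^p$. We construct routines $A_j(x,\Omega)$, where $\Omega$ is a union of $(j+1)$-cubes and $x\in\Omega$. The routine either ends the whole procedure by reporting a point with $\|D\|\le4$, or returns $z$ such that

$$(7)\qquad \operatorname{dist}(z,\Omega)\le1,\qquad f(z)-f(x)\ge\beta_j\|z-x\|,\qquad z\notin\Omega\ \text{ or }\ \|z-x\|\ge R_j .$$

The routine $A_0$ reports $x$ if $\|\hat D(x)\|\le3$. Otherwise it returns $x+\hat D(x)/\|\hat D(x)\|$, which satisfies (7) by (3) and Taylor's theorem.

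For $j\ge1$ write $h=h_j$ and

$$\phi(z)=f(z)-f(x)-\beta_j\|z-x\|,\qquad \Omega_0=\{z\in\Omega:\|z-x\|<R_j\}.$$

Let $\mathcal C$ consist of the $j$-cubes that lie in $\Omega$ and meet $\Omega_0$. They cover $\Omega_0$ and have at most $G=(5\cdot2^jB^{j+1})^p$ vertices. Any point of a cube is the mean of a random vertex, so Taylor's theorem gives

$$(8)\qquad \max_{\text{cube}}\phi\le\max_{\text{its vertices}}\phi+3ph .$$

The routine keeps a current point $z$, initially $x$, and returns it as soon as it is outside $\Omega_0$. The point changes in only two ways.

To *move to the best* of a set of vertices, measure $\phi$ with precision $h$ there and at $z$. Move to the vertex with the largest estimate if that estimate exceeds the one at $z$ by at least $2h$. Then $\phi(z)$ has not decreased, and no vertex of the set has $\phi>\phi(z)+4h$.

Alternatively, replace $z$ by the output $z'$ of $A_{j-1}(z,\Omega')$, where $\Omega'\subset\Omega$. By (7), $\phi$ increases by at least $\beta_j\|z'-z\|$. If $z'\in\Omega'$, this increase is at least $h$.

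Both operations preserve $\phi(z)\ge0$ and $\operatorname{dist}(z,\Omega)\le1$, so any returned point satisfies (7). The steps of $A_j$ are as follows.

1. Draw $K\sqrt G\log T$ vertices of $\mathcal C$ uniformly and move to the best. Except with probability $T^{-K}$, at most $\sqrt G$ vertices now have $\phi>\phi(z)+4h$.
2. Apply $A_{j-1}(\cdot,\Omega)$ a total of $3p+9$ times, and let $a$ be the resulting value of $\phi(z)$. At most $\sqrt G$ vertices have $\phi\ge a-(3p+4)h$.
3. Measure $a$ with precision $h$, obtaining $\hat a$. Call a cube of $\mathcal C$ *live* if one of its vertices has a measured value of at least $\hat a-(3p+2)h$. By (8), every cube of $\mathcal C$ containing a point with $\phi\ge a$ is live. By step 2, there are at most $2^p\sqrt G$ live cubes. Starting from a cube that contains $z$, search through touching live cubes, measuring vertices as they are needed. This finds their connected union $\Omega'$ with $K\sqrt G$ measurements. Move to the best vertex of $\Omega'$. Now $\phi\le\phi(z)+(3p+4)h$ throughout $\Omega'$.
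4. Apply $A_{j-1}(\cdot,\Omega')$ repeatedly.

In step 4, within $3p+5$ applications either the routine has ended or $z$ has left $\Omega'$. In the latter case $\phi(z)\ge a$ and $\operatorname{dist}(z,\Omega')\le1$. If $z$ were in $\Omega_0$, it would lie in a live cube. That cube would touch $\Omega'$, since cubes that do not touch are at least 2 apart, and so it would belong to $\Omega'$. Hence $z\notin\Omega_0$ and the routine returns. Thus $A_j$ calls $A_{j-1}$ at most $6p+14$ times, whatever the value of $B$.

Let $m$ be least with $\beta_mR_m=2B^{2m}>T$. By (7), $A_m(0,R^p)$ cannot return, so it reports a point. The number of measurements is bounded by a power of $T$, and $h_j\le T$ for $j\le m$. The number of observations is therefore at most

$$K(p,B)\,T^2\log^2T\sum_{j=0}^m(6p+14)^{m-j}\,2^{jp/2}B^{j(p/2-4)} .$$

Since $m\le1+\log T/(2\log B)$, this is at most $KT^{\max(2,\,p/4)+\eta/2}$ when $B$ is large. This proves (ii).

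**PROOF OF (iii).** Write $x=(t,y)\in R\times R^q$, where $q=p-1$. Let $s,\lambda\in(0,1)$ and $u=1-s(1-\lambda)$ satisfy

$$(9)\qquad q(u\lambda-\tfrac12)>2+s,\qquad qu(1-\lambda)+u-\lambda>2+s .$$

We show that $\epsilon^{-4-2s+o(1)}$ observations are necessary. This suffices, because for $q\ge8$, $s=0.051$ and $\lambda=0.767$, both left sides exceed $2.06$.

The surface will be a narrow ridge that follows a random curve across nested terraces. Each terrace conceals the place where the ridge leaves it.

*The curve.* Fix a large constant $A$. For large $T$ put $L_m=T$, $L_{j-1}=L_j^\lambda$ and $W_j=L_j^u$, choosing $m\ge1$ so that $A\le L_0<A^{1/\lambda}$. Then $m=O(\log\log T)$. As $u\lambda>1/2$ and $\lambda<u<1$,

$$(10)\qquad 1\ll L_{j+1}^{1/2}\ll W_j\ll L_j\ll W_{j+1},$$

where every ratio can be made as large as we please, uniformly in $j$, by the choice of $A$. We use (10) freely.

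A *block* $I$ of level $j$ is a $t$-interval of length $L_j$ with a *centre* $c_I$ and an *exit* $e_I$ in $R^q$. Write $W=W_j$. From left to right, $I$ consists of

- a head, of length at least $3W$;
- $M_j$ slots, each of length $3W$;
- an exit passage, of length $W$;
- a tail, of length $W$.

Here $M_0=0$ and $M_j=\lfloor L_j/(6W_j)\rfloor$ for $j\ge1$. The slots and the exit passage form the *body* of $I$.

Each slot contains one *child*, a block of level $j-1$ whose left end is uniform on the middle third of the slot. The exit $e_I$ and the centres of the children are uniform on the ball of radius $W/8$ about $c_I$. All these choices, taken relative to the enclosing block, are independent. The top block is $[0,T]$, with level $m$ and centre 0.

Blocks of level 0 are called *leaves*. Since $L_j/W_j=(L_j/L_{j-1})^s$, a block of level $j$ contains at most $L_j^s$ leaves, and the total number of leaves is

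$$(11)\qquad \nu\ge12^{-m}(T/L_0)^s=T^{s-o(1)} .$$

The curve $\gamma(t)$ equals $c_I$ on the head of $I$ and $e_I$ on its tail. During the first third of a slot it travels to the centre of that slot's child. During the exit passage it travels to $e_I$. On each child the same rules apply, and elsewhere it is at rest. Every journey is along a segment, with a fixed smooth monotone time profile that is constant near both ends and has slope at most 2.

By induction, $\|\gamma-c_I\|\le W/4$ on $I$. Hence $\|\gamma'\|\le1$, and $\|\gamma''\|\le K/W$ during the journeys of duration $W$. Put

$$\rho=\|y-\gamma(t)\|,\qquad\theta=(T,\gamma(T)).$$

*The surface.* Choose smooth convex functions $Q$ and $S$ as follows. The function $Q$ vanishes on $(-\infty,0]$ and has $Q''\le2$, with equality on $[1,\infty)$. Thus $(v-1)_+^2\le Q(v)\le v_+^2$ and $Q'^2\le4Q$. The function $S$ satisfies $S(v)=0$ for $v\le-1$ and $S(v)=v$ for $v\ge1$.

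Define the *ridge* and the *background* by

$$d_*=1+\rho^2+Q(t-T),\qquad d_\infty=20+6S(t)+2(1+\|y\|^2)^{1/2}.$$

For a block $I=[\alpha,\beta]$ and $t\in I$, define the *terrace*

$$d_I=20+2(t-a)+Q(\|y-c_I\|-r(t))+Q(t-\beta+W),$$

where $a=\alpha+W$ and $r(t)=W-WS(1-(t-a)/W)$. We have $r=t-a$ for $t\le a$, and $r=W$ after the head. Also $0\le r'\le1$ and $|r''|\le K/W$. Since $20-2v+\frac12(v-1)_+^2\ge16$ for $v\ge0$,

$$(12)\qquad d_I\ge16+\tfrac12Q(\|y-c_I\|-r(t))+\tfrac12Q(t-\beta+W).$$

Let $\zeta_i$ be independent variables with a common smooth density supported in $[1,2]$. For positive $d_i$ put

$$\mu(d_1,\dots,d_k)=E\min_i\zeta_id_i=\int_0^\infty\prod_iP\{\zeta_i>v/d_i\}\,dv .$$

This function is smooth and homogeneous of degree 1, and it lies between $\min d_i$ and $2\min d_i$. Its partial derivatives are nonnegative and have sum at least 1. Call $d_i$ *active* if it is at most twice the minimum. Deleting inactive arguments does not change $\mu$.

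The *pieces* at $x$ are $d_*$, $d_\infty$ and the $d_I$ with $t\in I$. Set

$$f(x)=-\{1+(t-T)^2\}^{1/2}-\mu(\text{pieces at }x).$$

*Active pieces.* Suppose $t$ is in the body of a block $P$ of level $k$. When $\rho\le W_k/2$, both $Q$ terms of $d_P$ vanish, so

$$(13)\qquad d_P\le3L_k\quad\text{if }\rho\le W_k/2 .$$

For such $t$ and every $y$,

$$(14)\qquad \min(\text{pieces})\le\max(3L_k,\ \rho^2/100).$$

Indeed, if $W_{i-1}/2<\rho\le W_i/2$ with $i>k$, apply (13) to the ancestor of level $i$. If $\rho>W_m/2$, use the bound $d_\infty\le\max(W_m^2,\rho^2)/400$, which holds for $0\le t\le T$. We draw three conclusions.

(A) If $t$ is in the body of a block of level $k$ and the ridge is active, then $\rho^2\le6L_k$.

(B) If a terrace of level $j$ is active, then $\rho\le3W_j$ and $t$ is more than 1 away from the ends of its block. Otherwise (12) gives $d_I\ge\max(W_j^2,\rho^2)/20$. But the smallest piece is at most $\max(W_j^2,\rho^2)/100$, by (14) for the parent, or by the bound on $d_\infty$ when $j=m$.

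(C) At most four pieces are active. If the lowest active terrace has level $j<m$, then (B) and (13) bound the smallest piece by $3L_{j+1}$. Terraces of level $i\ge j+2$ are at least $4W_i$, so they are inactive.

*Smoothness.* An active terrace has $16\le d_I\le2+2\rho^2$, hence $\rho>2$. It is smooth near such a point, since its only possible singularities have $\rho=0$. By (B), terraces enter and leave the list of pieces while inactive. Thus $f$ is smooth.

Every active piece $d$ satisfies

$$(15)\qquad \|\nabla d\|^2\le Kd,\qquad\|\nabla^2d\|\le K .$$

The first bound follows from $Q'^2\le4Q$ and (12). For the ridge, the only term of the Hessian needing attention is of size $\rho\|\gamma''\|$, and (A) bounds it. For a terrace, the corresponding term is of size

$$Q'(\|y-c_I\|-r)\{|r''|+\|y-c_I\|^{-1}\}.$$

Here $Q'\le Kd_I^{1/2}\le K\rho$ and $\rho\le3W$. Where $Q'\neq0$, either $\gamma=c_I$ or $\|y-c_I\|\ge W$, and in both cases $\|y-c_I\|\ge\rho/3$. This proves (15).

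By (C), homogeneity and compactness, the first derivatives of $\mu$ in the active pieces are at most $K$, and its second derivatives are at most $K/\min d_i$ in absolute value. The chain rule and (15) now give

$$(16)\qquad \|H(x)\|\le K_2,$$

with $K_2\ge1$ independent of $T$ and of the random choices.

*The only stationary point.* Suppose first that $\rho>1$ or $t>T+2$. Write $y-\gamma(t)=\rho n$ with $\|n\|=1$, and differentiate along the vector $(-1,-2n)$. Every active piece has derivative at most $-2$:

- For the ridge, the derivative is at most $-2\rho-Q'(t-T)$.
- For the background, it is at most $-6+4$ when $t\ge1$. When $t<1$ we have $\gamma=0$, and it is at most $-4/\sqrt2$.
- For a terrace, it is at most $-2+Q'(\|y-c_I\|-r)(r'-2\cos\omega)$, where $\omega$ is the angle between $n$ and $y-c_I$. Where $Q'\ne0$ we have $\|\gamma-c_I\|\le\|y-c_I\|/4$, so $\cos\omega\ge1/2$.

The derivative of $f$ along this vector is therefore at least 1, and $\|D\|\ge5^{-1/2}$.

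If instead $\rho\le1$ and $t\le T+2$, then $d_*\le6$ and only the ridge is active. There

$$f=-\{1+(t-T)^2\}^{1/2}-(E\zeta_1)d_* .$$

Differentiating in $y$, and along $(1,\gamma')$, gives $\|D\|\ge\max\{2\rho,\frac12\min(1,|t-T|)\}$. Since $\gamma$ is constant on $[T-1,\infty)$, in all cases

$$(17)\qquad \|D(x)\|\ge\tfrac13\min(1,\|x-\theta\|).$$

As $f\to-\infty$ at infinity, $\theta$ is its maximum. Moreover $f(\theta)-f(0)\le T$ and $\|\theta\|\le2T$.

*Information in one observation.* Index the blocks by their places in the tree of children, which is not random. For a leaf $J$ with left end $\alpha_J$, let $\mathcal F_J$ be generated by the positions and centres of all blocks beginning at or before $\alpha_J$, and by the exits of all blocks ending before $\alpha_J$. This is the $\sigma$-field of a fixed subfamily of the independent choices.

Define $f_J=f$ for $t\le\alpha_J$. For $t>\alpha_J$, define $f_J$ by deleting from the pieces the ridge and the terraces of blocks that do not contain $J$. Then $f_J$ is $\mathcal F_J$-measurable. We claim that there are $\mathcal F_J$-measurable functions $v_J$ such that

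$$(18)\qquad E\{(f(x)-f_J(x))^2\mid\mathcal F_J\}\le v_J(x),\qquad\sum_Jv_J(x)\le K_3\quad\text{for all }x .$$

Take $v_J=0$ for $t\le\alpha_J$. For $t>\alpha_J$, suppose first that some proper ancestor of $J$ has $t$ in its body. Let $P$, of level $j+1$, be the smallest such ancestor, and let $I$ be its child containing $J$. Both are determined by $\mathcal F_J$.

If $f(x)\ne f_J(x)$, a deleted piece is active. That piece is either the ridge or a terrace within a later child of $P$. In either case $\rho\le3W_j$, by (A) or (B). Since $d_P$ has not been deleted, (13) gives $|f(x)-f_J(x)|\le6L_{j+1}$.

We show that the conditional probability of $f(x)\ne f_J(x)$ is at most $K\pi_j$, where

$$\pi_j=\frac{L_j}{W_{j+1}}\Big(\frac{W_j}{W_{j+1}}\Big)^q+\Big(\frac{L_{j+1}^{1/2}}{W_j}\Big)^q .$$

For $j=0$ this is trivial, because $L_1$ is bounded. For $j\ge1$, the time $t$ is past the body of $I$, and there are two possibilities.

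First, $t$ may lie in a later child $I'$ of $P$. We then need $\|y-c_{I'}\|\le4W_j$. The slot containing $t$ is known. The position and centre of its child are independent of each other and of $\mathcal F_J$. This possibility therefore has probability at most $(L_j/W_{j+1})(32W_j/W_{j+1})^q$.

Second, $t$ may lie in no later child. The ridge must then be active, so $\rho^2\le6L_{j+1}$. Condition also on the positions of all blocks. We have $\gamma(t)=(1-\chi)e+\chi c$ with a known $\chi\in[0,1]$. Here $e$ is the exit of $I$ or of a later child, and $c$ is the centre of the next child or the exit of $P$. Now condition on every choice except the one placing $e$ if $\chi\le1/2$, or except the one placing $c$ if $\chi>1/2$. The point $\gamma(t)$ is then uniform on a ball of radius at least $W_j/16$. This gives the second term of $\pi_j$.

We may thus take $v_J(x)=KL_{j+1}^2\pi_j$.

It remains to consider $t$ past the body of the top block. Only the ridge is deleted there. If it is active, the inequality $d_*\le2d_\infty$ forces $\rho\le K\sqrt T$ and $d_\infty\le KT$. Given $\mathcal F_J$, the point $\gamma(t)$ is uniform on a ball of radius $W_m/8$. So the same formula for $v_J$ serves, with $j=m-1$.

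For fixed $x$ and $j$, all leaves assigned the index $j$ lie in one block of level $j+1$. Hence

$$\sum_Jv_J(x)\le K\sum_jL_{j+1}^{2+s}\pi_j .$$

By (9), each summand is at most twice a fixed negative power of $L_{j+1}$. The sum is bounded independently of $T$, which proves (18).

*Information in the whole experiment.* Let a procedure observe $f$ at $x_1,\dots,x_n$ with independent $N(0,\sigma^2)$ errors, where $n\le\sigma^2\nu/(1000K_3)$. By (18), some fixed leaf $J$ satisfies

$$E\sum_iv_J(x_i)\le\sigma^2/1000 .$$

Modify the procedure, using $\mathcal F_J$, so that it stops and reports 0 just before this sum would exceed $\sigma^2/100$. By Markov's inequality, the report changes with probability at most $1/10$.

Let $\mathbf P$ be the joint law of the random surface and the modified experiment. Let $\mathbf P_J$ be the corresponding law when the observations have mean $f_J$ in place of $f$. Under $\mathbf P_J$, the experiment is conditionally independent of $f$ given $\mathcal F_J$. The chain rule for divergence and (18) therefore give

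$$\mathrm{KL}(\mathbf P_J\,\|\,\mathbf P)=\frac1{2\sigma^2}\mathbf E_J\sum_i(f-f_J)^2(x_i)\le\frac1{2\sigma^2}\mathbf E_J\sum_iv_J(x_i)\le\frac1{200}.$$

By Pinsker's inequality, the two laws differ by at most $1/20$ in total variation.

Under $\mathbf P_J$, the point $\gamma(T)$ is uniform on a ball of radius $W_m/8$ and is independent of the report. For the original procedure we conclude that

$$(19)\qquad P\{\|X-\theta\|\le W_m/16\}\le2^{-q}+\tfrac1{20}+\tfrac1{10}<\tfrac14 .$$

The same bound must hold for at least one realization of $f$.

Finally, let $b=4K_2\epsilon$ and $T=1/(2b^2)$, and consider the surfaces $K_2^{-1}b^2f(x/b)$. By (16) and (17) they satisfy (a)–(c), and their gradients exceed $\epsilon$ at distance $b$ or more from the maximum. Standard normal errors correspond to $\sigma=K_2b^{-2}\ge T$. By (11) and (19), success requires $T^{2+s-o(1)}=\epsilon^{-4-2s+o(1)}$ observations. This proves (iii).

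**PROOF OF (iv).** Let

$$f_\pm(x)=-\|x\|^2/4\pm100\epsilon^2\sin\{(x,u_1)/(20\epsilon)\}.$$

The Hessians have eigenvalues in $[-3/4,-1/4]$, and $\|D(0)\|=5\epsilon$. Conditions (a)–(d) follow. The two maxima are opposite points of norm greater than $5\epsilon$. A point with $\|D\|\le\epsilon$ is within $4\epsilon$ of the maximum, so a successful procedure distinguishes $f_+$ from $f_-$. With standard normal errors, each observation contributes at most $K\epsilon^4$ to the divergence between the two experiments. Pinsker's inequality gives (iv), and the theorem is proved.

**4. Discussion.** 1. The lower bound concerns the estimation of $\theta$ itself, as well as the gradient criterion. The surfaces used for (iii) satisfy $\|D(x)\|\ge\min\{4\epsilon/3,\|x-\theta\|/(3K_2)\}$, so success locates $\theta$ to within $K\epsilon$. By (19), with only $\epsilon^{-4.1}$ observations the error on some such surface exceeds $bW_m/16$ with probability at least $3/4$. This distance tends to infinity as $\epsilon\to0$.

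2. The number eight has the following informal explanation. After rescaling, a rise of height $h$ at unit slope extends over a distance $h$ and can be resolved on a grid of mesh $h^{1/2}$. There are $h^{p/2}$ cells, and the proof of (ii) examines about the square root of this number. Each costs $h^{-2}$ times as much as one gradient estimate. The product $h^{p/4-2}$ stays bounded exactly when $p\le8$. In dimension nine the random timing of the children is needed for our construction, since it supplies the term $u-\lambda$ in (9).

3. Consider (1) under (a) and (b), with $X_1=0$ and constant gains $a\le1$ and $c$. The difference quotient has squared bias at most $pc^2/4$ and total variance at most $p/(2c^2)$. Summing Taylor's inequality shows that an iterate $X$ chosen uniformly from the first $n$ satisfies

$$E\|D(X)\|^2\le2/(an)+pc^2/4+ap/(2c^2).$$

With $c$ and $a$ small multiples of $\epsilon$ and $\epsilon^4$, this gives success with $K\epsilon^{-6}$ observations. Part (i) improves this exponent under (a)–(d) in every dimension, and part (ii) improves it under (a) and (b) for $p\le11$. For $p\ge21$, (9) holds with $\lambda=0.81$ and every $s<1$, so the minimax exponent under (a)–(c) is 6.

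4. We have not determined the exponent under (a)–(c) for $9\le p\le20$. It lies between $4.1$ and $\min(6,p/2)$. Nor do we know whether the logarithmic factor in (i), or the factor $\epsilon^{-\eta}$ in (ii) for $p\le8$, can be removed.

5. The surfaces in (iii) depend on $\epsilon$, and their maxima lie at distance of order $1/\epsilon$. This is the distance over which a slope $\epsilon$ can persist under (b). Part (iii) makes no assertion about a single fixed surface, or about maxima confined to a fixed ball.
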